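# Prescribed Convex Iterations Cannot Approximate Fixed Points of All Lipschitzian Demicontractions in an Infinite-Dimensional Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider iterations in which each point is a convex combination, with coefficients fixed in advance, of the initial point, earlier points and their images. For every such iteration and every $\varepsilon>0$, each infinite-dimensional real Hilbert space carries a $(1+\varepsilon)$-Lipschitzian firmly quasinonexpansive mapping with a unique fixed point to which the iteration, from a suitable initial point, does not converge even weakly. Thus the demiclosedness hypothesis cannot be dropped by any choice of steps or convex coefficients, and the Lipschitz constant one is an exact threshold. We also prove that no affine iteration with prescribed real coefficients converges weakly to the nearest fixed point for all Lipschitzian firmly quasinonexpansive mappings of such a space.

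## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space. For $T:\mathcal H\to\mathcal H$, we write $F(T)$ for the set of fixed points of $T$.

**Definition 1.** Suppose that $F(T)\ne\emptyset$, and consider the inequality
$$\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2,\qquad \forall x\in\mathcal H,\ p\in F(T).\tag{1}$$

(i) $T$ is *demicontractive* [1] if (1) holds for some $\kappa\in[0,1)$.

(ii) $T$ is *quasinonexpansive* if (1) holds for $\kappa=0$, and *firmly quasinonexpansive* if it holds for $\kappa=-1$.

(iii) $I-T$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

In 1953, Mann [2] proposed applying $T$ to weighted means of earlier iterates. In 1967, Halpern [3] introduced the iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n.\tag{2}$$
Wittmann [4] showed that (2), with $\alpha_n=1/(n+2)$, converges strongly to the fixed point nearest to $u$ whenever $T$ is nonexpansive and has a fixed point. Multistep variants include the iteration of Ishikawa [5] and the $K$-mapping of Kangtunyakarn and Suantai [6].

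For quasinonexpansive and demicontractive mappings, convergence theorems for these methods carry an additional hypothesis, usually that $I-T$ is demiclosed at zero. See Maingé [7] and the general framework of Combettes and Glaudin [8].

In 2024, Suwannaut [9] combined $K$-mappings $K_n$ of Lipschitzian demicontractions with a subgradient extragradient step. If the variational inequality operators vanish and the constraint set is $\mathcal H$, that method reads
$$x_{n+1}=\zeta_n(\varepsilon_nu+\xi_nx_n+\psi_nK_nx_n)+(1-\zeta_n)x_n.\tag{3}$$
Theorem 12 of [9] does not assume demiclosedness. It does require all Lipschitz constants to be at most one, which makes the mappings nonexpansive. This raises a question: is there *any* arrangement of steps and coefficients that works for all Lipschitzian demicontractions?

**Definition 2.** An *affine scheme* consists of real numbers $a_{nk}$, $0\le k<n$, and an infinite set $\mathcal N\subset\mathbb N$ of output indices. Given $T$ and $u$, it generates
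$$x_0=u,\qquad x_n=u+\sum_{k<n}a_{nk}(Tx_k-u).\tag{4}$$
The scheme is *convex* if $a_{nk}\ge0$ and $\sum_ka_{nk}\le1$ for all $n$.

Every prescribed convex combination of $u$, earlier points and their images can be expanded in the form (4). Auxiliary points are listed among the $x_n$ and omitted from $\mathcal N$. Hence convex schemes include the Mann, Halpern and Ishikawa iterations started at $u$, the iteration (3) for a single mapping, ergodic means, restarts and finite compositions of these. Memory and the number of inner steps are unrestricted.

In this paper, the question is answered negatively for every convex scheme in infinite dimensions, even when the Lipschitz constant is arbitrarily close to one (Theorem 10). For affine schemes, we prove that convergence to the nearest fixed point for all Lipschitzian firmly quasinonexpansive mappings is impossible (Theorem 11 and Corollary 12).

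The closest earlier result is due to Bauschke, Chen and Wang [10]. Building on Takahashi, Takeuchi and Kubota [11], they showed that the shrinking projection method converges strongly for every continuous quasinonexpansive mapping. They also gave a subgradient projector $T$ for which $I-T$ is not demiclosed at zero. Their method computes its coefficients from inner products, and our results show that prescribed convex coefficients cannot replace such adaptivity.

The counterexamples known to us each concern a particular method. Those of Genel and Lindenstrauss [12] and of Bauschke and Tung [13] are nonexpansive, so (2) converges for them. The pseudocontraction of Chidume and Mutangadura [14] defeats the Mann iteration but not that of Ishikawa. From [12, 13] we borrow the idea of a weakly null sequence of unit vectors with square-summable steps. Probabilistic readings of Mann iterations appear in [15].

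## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, $e_j$ for the unit sequences, and $s_+=\max\{s,0\}$. Sequences of parameters carry the supremum norm.

**Definition 3.** Let $0<\varepsilon<1$. A mapping $T:\mathcal H\to\mathcal H$ and a point $u\ne0$ form an *$\varepsilon$-counterexample* for a scheme if

(a) $T$ is firmly quasinonexpansive and $F(T)=\{0\}$;

(b) $I-T$ is $\varepsilon$-Lipschitzian;

(c) $\|x_n-u\|\le\varepsilon\|u\|$ for infinitely many $n\in\mathcal N$.

Such a $T$ is $(1+\varepsilon)$-Lipschitzian and satisfies (1) for every $\kappa\in[0,1)$. By (c), $\langle x_n,u\rangle\ge(1-\varepsilon)\|u\|^2$ for infinitely many $n\in\mathcal N$. So the outputs do not converge weakly to the fixed point.

**Lemma 4.** *Fix an affine scheme.*

(i) *If it is convex, there are numbers $v_{nk}\ge0$, depending only on the scheme, such that for every self-mapping $T$ of a convex set containing $u$,*
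$$x_n=u+\sum_{k<n}v_{nk}(Tx_k-x_k).\tag{5}$$

(ii) *If it is convex, there are finitely supported probability vectors $\pi_n$, depending only on the scheme, such that $x_n=\sum_{\ell\ge0}\pi_n(\ell)T^\ell u$ for every linear $T$.*

(iii) *If mappings $T_\tau$ have a common Lipschitz constant and $\tau\mapsto T_\tau x$ is continuous for each $x$, then each $x_n$ is continuous in $\tau$.*

*Proof.* Each assertion follows from (4) by induction on $n$. For (i), write $Tx_k-u=(Tx_k-x_k)+(x_k-u)$. □

**Lemma 5.** *Let $f$ and $h\ge0$ be real Lipschitzian functions on a metric space, and let $Y$ be a Lipschitzian mapping from that space into a Hilbert space.*

(i) *If $|f|\le\alpha h$ and $\|Y\|\le\beta h$, then $fY/h$, defined as zero where $h=0$, has Lipschitz constant at most $\beta\operatorname{Lip}f+\alpha\operatorname{Lip}Y+\alpha\beta\operatorname{Lip}h$.*

(ii) *If $|f|\le\alpha$, and $\|Y\|\le\beta$ wherever $f\neq0$, then $\operatorname{Lip}(fY)\le\beta\operatorname{Lip}f+\alpha\operatorname{Lip}Y$.*

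*Proof.* Use primes for the values at a second point. For (i), assume $h\ge h'$. If $h'>0$, then
$$\frac{fY}{h}-\frac{f'Y'}{h'}=(f-f')\frac Yh+\frac{f'}h(Y-Y')+\frac{f'Y'}{hh'}(h'-h).$$
If $h'=0$, then $f'=0$ and $\|fY/h\|\le\beta|f-f'|$. For (ii), we may assume $f\ne0$, and then we use $fY-f'Y'=(f-f')Y+f'(Y-Y')$. □

We now construct the mappings used against convex schemes. Fix $0<\theta\le1/9$. For $j\ge0$, define in $L^2(0,1)$
$$\gamma_j(s)=\sqrt{2j+1}\,s^j,\qquad d_j=\gamma_{j+1}-\gamma_j,\qquad\sigma_j=\|d_j\|^2.$$
The number $\langle\gamma_i,\gamma_j\rangle=\sqrt{(2i+1)(2j+1)}/(i+j+1)$ is positive. As a function of $j$, it increases to $1$ at $j=i$ and then decreases to $0$. Hence $\gamma_j\rightharpoonup0$ and
$$\langle\gamma_i,d_j\rangle\le0\ \ (i\le j),\qquad 0\le\langle\gamma_i,d_j\rangle\le1\ \ (i>j),\qquad\langle\gamma_{j+1},d_j\rangle=\frac{\sigma_j}2.\tag{6}$$
Moreover, $\sigma_j=2-2\sqrt{1-(2j+2)^{-2}}\le\frac1{2(j+1)^2}$. By this bound and telescoping,
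$$\sum_{j<J}\big(\sigma_j+\langle\gamma_J,d_j\rangle\big)\le2\qquad\text{for every }J.\tag{7}$$

For $c\in\ell^1$, put
$$\Gamma c=\sum_jc_j\gamma_j,\qquad g(c)=\sum_j2^{-j}c_j,\qquad Bc=\big(2^{-j}(c_0+\dots+c_j)\big)_{j\ge0}\in\ell^2.$$
Then $\|Bc\|^2\le\frac43\|c\|_1^2$ and $|c_j|\le2^{j+1}\|Bc\|$. Define
$$\mathcal D=\Big\{(z,c,h)\in\ell^1\times\ell^1\times\mathbb R:\ 0\le c_j\le z_j\ \ \forall j,\quad\sum_jz_j\le1,\quad\sum_jc_j\le h\le1\Big\},$$
$$X(c,h)=(h,\theta\Gamma c,\theta Bc),\qquad\Phi(z,c,h)=\big(\theta g(z),\theta Bz,X(c,h)\big).$$
The linear injection $\Phi$ takes values in the Hilbert space $\mathbb R\oplus\ell^2\oplus\mathbb R\oplus L^2(0,1)\oplus\ell^2$. On $\mathcal D$ we have $h\le\|X(c,h)\|\le2h$.

The set $\mathcal D$ is compact for coordinatewise convergence. Since $\gamma_j\rightharpoonup0$, $g(e_j)\to0$ and $Be_j\to0$, the mapping $\Phi$ is continuous from this topology to the weak topology. Therefore $\mathcal C=\Phi(\mathcal D)$ is a bounded closed convex set containing $0$. We identify $\mathcal D$ with $\mathcal C$, equipped with the Hilbert distance.

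Call $\tau=(\tau_j)_{j\ge0}$ *admissible* if $0\le\tau_j\le4^{-j-1}$ for all $j$. For such $\tau$, put
$$Vz=z+\sum_j\tau_jz_j(e_{j+1}-e_j).$$
This operator preserves order and sums, and
$$\sum_{i>j}(Vz)_i=\sum_{i>j}z_i+\tau_jz_j,\qquad g(z)-g(Vz)=\sum_j2^{-j-1}\tau_jz_j.\tag{8}$$
In particular, $\|BVz\|\le\|Bz\|$ when $z\ge0$.

**Definition 6.** For $(z,c,h)\in\mathcal D$, put
$$b_j=2\langle\Gamma c,d_j\rangle+\sigma_jh-2^{-j-1}g(z),$$
$$\Delta_1=\theta^2\sum_j\tau_j\frac{c_j(b_j)_+}{h},\qquad\Delta_2=\big(h-2\|\Gamma c\|-g(z)\big)_+,\qquad\Delta=\max\{\Delta_1,\Delta_2\},$$
where quotients by $h$ are zero if $h=0$. With $\rho=1-\Delta/h$, define
$$G_\tau(z,c,h)=(Vz,\rho Vc,\rho h).$$

By (6), $b_j\le3h$. Hence $0\le\Delta\le h$, and $G_\tau$ maps $\mathcal C$ into itself.

Informally, $z$ is a distribution of mass moving through the states $0,1,2,\dots$, and $c$ is the part of it that has not been discarded. The loss $\Delta_1$ prevents the norm from growing, and $\Delta_2$ removes unwanted fixed points. We shall choose $\tau$ so that the scheme mostly encounters mass concentrated on three states, where both losses are small.

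**Lemma 7.** *For every admissible $\tau$, the following hold.*

(i) *$\|G_\tau x\|\le\|x\|$ for all $x\in\mathcal C$.*

(ii) *$G_\tau$ has a Lipschitz constant $L_\theta$ independent of $\tau$, and $G_\tau x$ is continuous in $\tau$.*

(iii) *If all $\tau_j$ are positive, then $F(G_\tau)=\{0\}$.*

*Proof.* (i) We have $\Gamma Vc=\Gamma c+\sum_j\tau_jc_jd_j$ and $\sum_j\tau_jc_j\le h$. The Cauchy–Schwarz inequality gives
$$\|\Gamma Vc\|^2-\|\Gamma c\|^2\le\sum_j\tau_jc_j\big(2\langle\Gamma c,d_j\rangle+\sigma_jh\big).$$
By (8) and $c\le z$,
$$g(z)^2-g(Vz)^2\ge g(z)\sum_j2^{-j-1}\tau_jc_j.$$
Neither $\|Bz\|$ nor $\|Bc\|$ increases under $V$. Therefore
$$\|\Phi(Vz,Vc,h)\|^2-\|\Phi(z,c,h)\|^2\le\theta^2\sum_j\tau_jc_jb_j\le h\Delta.$$
Multiplying $X(Vc,h)$ by $\rho$ lowers the squared norm by at least $(1-\rho^2)h^2\ge h\Delta$. This proves (i).

(ii) In this proof, implied constants depend only on $\theta$. On $\mathcal C$, the functions $h$, $\Gamma c$, $g(z)$, $b_j$ and $\Delta_2$ have Lipschitz constants $O(1)$, while $z_j$ and $c_j$ have Lipschitz constants $O(2^j)$. By Lemma 5(i), $c_j(b_j)_+/h$ also has Lipschitz constant $O(2^j)$.

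Since $\sum_j2^j\tau_j\le1$, both $\Delta$ and $\Phi(Vz,Vc,h)$ have Lipschitz constants $O(1)$. Lemma 5(i) gives the same conclusion for $\Delta\,X(Vc,h)/h$, and hence for $G_\tau$. Continuity in $\tau$ is immediate from the formulas.

(iii) Clearly $G_\tau0=0$. At any fixed point, $Vz=z$, so $z=0$ by (8). Then $c=0$ and $\Delta_2=h$. Thus $h=\rho h=h-\Delta=0$. □

For the rest of this section, fix a convex scheme. Let $(z^n,c^n,h^n)$ be its iterates for $G_\tau$, starting from $(e_0,e_0,1)$. Each $z^n$ is a probability vector. Also $\sum_jc^n_j=h^n$, because $G_\tau$ and convex combinations preserve this equality. By Lemma 4 and (8),
$$z^n=\sum_\ell\pi_n(\ell)V^\ell e_0,\qquad\sum_{k<n}v_{nk}\tau_jz^k_j=\sum_{i>j}z_i^n\le1.\tag{9}$$

Say that $\tau$ is *stopped at $J$* if $\tau_j>0$ for $j<J$ and $\tau_j=0$ for $j\ge J$. In that case, every $z^n$ is supported on $\{0,\dots,J\}$. For a vector $z\ge0$ with such support, put
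$$m_j(z)=\sum_{i=j+2}^{J-1}z_i.$$
Call $j$ *bad for $z$* if $m_j(z)>2^{-j-2}g(z)$, which forces $j\le J-3$. Let $\beta(z)$ be the sum of $z_j$ over the bad indices.

**Lemma 8.** *If $\tau$ is admissible and stopped at $J\ge2$, then for every $n$,*
$$1-h^n\le4\theta^2+\sum_{k<n}v_{nk}\beta(z^k).\tag{10}$$

*Proof.* Let $(z,c,h)$ be one of the iterates. For $j<J$, (6) gives
$$\langle\Gamma c,d_j\rangle\le\tfrac12\sigma_jh+m_j(z)+h\langle\gamma_J,d_j\rangle.$$
If $j$ is not bad, it follows that $b_j\le2h(\sigma_j+\langle\gamma_J,d_j\rangle)$. For bad $j$ we use $b_j\le3h$. Hence
$$\Delta_1\le2\theta^2\sum_{j<J}\tau_jz_j\big(\sigma_j+\langle\gamma_J,d_j\rangle\big)+\beta(z).\tag{11}$$

Next, let $j\le J-2$ be the least index that is not bad. Since the $\gamma_i$ are unit vectors with positive inner products, $\|\Gamma c\|^2\ge\sum_ic_i^2$. Therefore
$$h=\sum_ic_i\le\beta(z)+c_j+c_{j+1}+m_j(z)+c_J\le\beta(z)+\sqrt3\,\|\Gamma c\|+g(z).$$
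So $\Delta_2\le\beta(z)$, and (11) holds with $\Delta$ in place of $\Delta_1$.

By (5), $1-h^n=\sum_{k<n}v_{nk}\Delta(z^k,c^k,h^k)$. Substituting the bound for $\Delta$ and using (9) and (7) proves (10). □

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ containing $\mathcal N$. The next lemma is the key step. Its threshold does not depend on $J$ or on the later rates.

**Lemma 9.** *For every positive admissible initial segment $\tau_0,\dots,\tau_j$, there is $t=t(\tau_0,\dots,\tau_j)>0$ with the following property. Every admissible continuation that is stopped at some $J\ge j+3$ and has $\tau_{j+1}\le t$ satisfies*
$$\lim_{n\to\mathcal U}\ \sum_{\substack{k<n\\ j\text{ bad for }z^k}}v_{nk}z^k_j\le2^{-j-1}\theta.\tag{12}$$

*Proof.* Let $\mathcal S$ be the compact metrizable space of nonnegative sequences with sum at most one, under coordinatewise convergence. For $\pi\in\mathcal S$, put
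$$p_i(\pi)=\sum_\ell\pi(\ell)(V^\ell e_0)_i.$$
The function $p_i$ depends only on $\tau_0,\dots,\tau_i$, and $z_i^k=p_i(\pi_k)$. By (8),
$$\tau_i\sum_{r<\ell}(V^re_0)_i=\sum_{i'>i}(V^\ell e_0)_{i'}\le1.\tag{13}$$
If $\tau_i>0$, this shows that $(V^\ell e_0)_i\to0$ as $\ell\to\infty$, so $p_i$ is continuous on $\mathcal S$.

Consider the positive measures
$$\nu_n=\sum_{k<n}v_{nk}\,p_j(\pi_k)\,\delta_{\pi_k}$$
on $\mathcal S$, where $\delta_\pi$ is the point mass at $\pi$. They depend only on the scheme and on $\tau_0,\dots,\tau_j$. By (9), their masses are at most $1/\tau_j$. Let $\nu$ be their weak-star limit along $\mathcal U$.

For $t>0$, define the Borel set
$$D_t=\Big\{\pi\in\mathcal S\setminus\{0\}:\ \sum_\ell\pi(\ell)\min\{1,t\ell\}\ge2^{-j-2}p_0(\pi)\Big\}.$$
If $\pi\ne0$, then $p_0(\pi)=\sum_\ell\pi(\ell)(1-\tau_0)^\ell>0$. By dominated convergence, the sets $D_t$ decrease to the empty set as $t\downarrow0$. Choose $t$ with $\nu(D_t)\le2^{-j-1}\theta$.

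Now take a continuation as in the statement. The set
$$E=\Big\{\pi\in\mathcal S:\ \sum_{i=j+2}^{J-1}p_i(\pi)\ge2^{-j-2}\max\{2^{-J},p_0(\pi)\}\Big\}$$
is closed and does not contain $0$. Applying (13) with $i=j+1$ gives
$$\sum_{i\ge j+2}(V^\ell e_0)_i\le\min\{1,t\ell\}.$$
Hence $E\subset D_t$.

Since $z^k$ is a probability vector on $\{0,\dots,J\}$, we have $g(z^k)\ge\max\{2^{-J},z^k_0\}$. Thus $\pi_k\in E$ whenever $j$ is bad for $z^k$, and the sum in (12) is at most $\nu_n(E)$. Because $E$ is closed,
$$\lim_{n\to\mathcal U}\nu_n(E)\le\nu(E)\le\nu(D_t)\le2^{-j-1}\theta.\qquad\square$$

## 3. Nonconvergence Theorems

**Theorem 10.** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space and let $0<\varepsilon<1$. Every convex scheme has an $\varepsilon$-counterexample $(T,u)$ in $\mathcal H$. Moreover, $T$ can be chosen to map a bounded closed convex set containing $u$ and $0$ into itself.*

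*Proof.* Put $\theta=\varepsilon/9$, and embed the separable space of Section 2 isometrically in $\mathcal H$. Set
$$\lambda=\min\Big\{\frac12,\frac{\varepsilon}{1+L_\theta}\Big\},\qquad T=(1-\lambda)I+\lambda G_\tau P_{\mathcal C},\qquad u=\Phi(e_0,e_0,1).$$
The positive admissible sequence $\tau$ will be chosen below.

For any such choice, $T(\mathcal C)\subset\mathcal C$ and $I-T$ is $\varepsilon$-Lipschitzian. The fixed points of $T$ lie in $\mathcal C$, so $F(T)=\{0\}$ by Lemma 7(iii). Since $0\in\mathcal C$, Lemma 7(i) gives $\|G_\tau P_{\mathcal C}x\|\le\|x\|$. Hence
$$\|Tx\|^2\le\|x\|^2-\frac{1-\lambda}{\lambda}\|x-Tx\|^2\le\|x\|^2-\|x-Tx\|^2.$$
This proves (a) and (b) of Definition 3.

The iterates stay in $\mathcal C$. Substituting $Tx_k=(1-\lambda)x_k+\lambda G_\tau x_k$ in (4) shows that they are the iterates of another convex scheme applied to $G_\tau$. Its coefficients depend on $\lambda$ but not on $\tau$. We apply Lemmas 8 and 9 to this scheme.

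We choose a nonincreasing sequence $\tau$ by induction. Take $\tau_0=1/4$ and $0<\tau_1\le\min\{1/16,t(\tau_0)\}$. Suppose that $J\ge2$ and that $\tau_0,\dots,\tau_{J-1}$ have been chosen, with $\tau_{j+1}\le t(\tau_0,\dots,\tau_j)$ for $j\le J-2$. For the sequence stopped at $J$, summing (12) over $j\le J-3$ gives
$$\lim_{n\to\mathcal U}\sum_{k<n}v_{nk}\beta(z^k)<\theta.$$
By Lemma 8, there is $n_J\in\mathcal N$ with $n_J\ge J$ and
$$1-h^{n_J}\le4\theta^2+\theta\le2\theta.$$

Now choose
$$0<\tau_J\le\min\{\tau_{J-1},\,4^{-J-1},\,t(\tau_0,\dots,\tau_{J-1})\}$$
so small that $1-h^{n_J}\le3\theta$ for every admissible nonincreasing continuation of $\tau_0,\dots,\tau_J$. This is possible by Lemmas 4(iii) and 7(ii). The induction is complete.

For the resulting sequence, $1-h^{n_J}\le3\theta$ for all $J\ge2$. At any point of $\mathcal C$, the components other than $h$ have total norm at most $\theta\sqrt{14/3}<3\theta$. Since $\|u\|\ge1$, we obtain
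$$\|x_{n_J}-u\|\le9\theta\le\varepsilon\|u\|,\qquad\forall J\ge2.$$
This proves (c). □

The preceding proof depends on the positivity of the coefficients. The next theorem allows either sign. It uses the fact that the iterates (4) do not change when the inner product is changed.

**Theorem 11.** *Suppose that an affine scheme has the following property.*

(P) *For every finite-dimensional real Hilbert space $E$, every Lipschitzian firmly quasinonexpansive $T:E\to E$ and every $u\in E$, the iterates converge along $\mathcal N$ to $P_{F(T)}u$.*

*Then, for every $0<\varepsilon<1$, the scheme has an $\varepsilon$-counterexample in every infinite-dimensional real Hilbert space $\mathcal H$.*

*Proof.* Write $\mathcal H=\ell^2\oplus\mathcal H'$, where $\ell^2$ is now indexed by $j\ge1$ and $\mathcal H'$ contains an orthonormal sequence $f_0,f_1,\dots$. Put $\theta=\varepsilon/3$ and $\lambda=\varepsilon/12$. For $J\ge1$, define
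$$\bar z_J=\theta\sum_{j\ge J}2^{-j}e_j,\qquad w_J=\frac{f_0+\theta f_J}{\sqrt{1+\theta^2}},\qquad\Sigma_J=\{(\bar z_J,sw_J):|s|\le2\},\qquad r_J=2^{-J-2}\theta.$$
Let $P_J$ be the orthogonal projection of $\mathcal H'$ onto $\mathbb Rw_J$. Note that
$$\|\bar z_J-\bar z_{J'}\|\ge4\max\{r_J,r_{J'}\}\qquad(J\ne J').\tag{14}$$

For $x=(z,y)\in\mathcal H$, put
$$\psi(x)=\Big(\min\Big\{1,\operatorname{dist}\Big(x,\bigcup_J\Sigma_J\Big)\Big\}\Big)^2,\qquad q_J(x)=\big(r_J-\operatorname{dist}(x,\Sigma_J)\big)_+.$$
By (14), at most one $q_J(x)$ is nonzero. Given $0\le\tau_j\le\lambda$, define
$$Ax=\Big((\tau_jz_j)_j,\ \ \lambda\psi(x)y+\lambda\sum_Jq_J(x)(y-P_Jy)\Big),\qquad T=I-A,\qquad u=(\bar z_1,f_0).$$

*Step 1: (a) and (b) hold when all $\tau_j$ are positive.* For each $x$, we have $Ax=M_xx$ with a self-adjoint operator $0\le M_x\le I$. Hence $\langle Ax,x\rangle\ge\|Ax\|^2$, which is (1) with $p=0$ and $\kappa=-1$.

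If $Ax=0$, then $z=0$ and $\psi(x)\|y\|^2=0$. If $\psi(x)=0$, then $x$ is a limit of points $(\bar z_{J_i},s_iw_{J_i})$, and $z=0$ forces $J_i\to\infty$. Taking inner products with $f_{J_i}$ gives $s_i\to0$. Thus $y=0$ in either case, and $F(T)=\{0\}$.

The function $1-\psi$ is $2$-Lipschitzian and vanishes for $\|y\|\ge3$. Also, $\|y-P_Jy\|\le r_J$ wherever $q_J\ne0$. By Lemma 5(ii), $\psi y$ is $8$-Lipschitzian and $q_J\cdot(y-P_Jy)$ is $2r_J$-Lipschitzian. Hence $\operatorname{Lip}A\le10\lambda\le\varepsilon$. This Lipschitz bound also holds when some $\tau_j$ vanish.

*Step 2: the stopped mapping in a new norm.* Let $\tau$ be stopped at $J\ge2$, and put $\tau_*=\min_{1\le j<J}\tau_j$. Let $E$ be the finite-dimensional affine space of points
$$x=(\bar z_J+\zeta,\ tw_J+\xi),\qquad\zeta\in\operatorname{span}\{e_1,\dots,e_{J-1}\},\quad t\in\mathbb R,\quad\xi\in\operatorname{span}\{f_0,\dots,f_J\}\cap w_J^\perp.$$
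It contains $u$. For $J'>J$, the function $q_{J'}$ vanishes on $E$, as one sees from the $J$th coordinate of $z$. Hence $T(E)\subset E$.

If $x\in E$ and $Ax=0$, then $\zeta=0$, and either $y=0$ or $\psi(x)=0$. By (14), $x\in\Sigma_J$. Conversely, $A$ vanishes on $\Sigma_J$. Thus $F(T|_E)=\Sigma_J$.

Use $(\zeta,t,\xi)$ as linear coordinates on $E$. Let $(\cdot\mid\cdot)$ be the inner product with norm
$$|x|^2=t^2+M_1\|\xi\|^2+M_2\|\zeta\|^2,\qquad M_1=\frac{16}{\lambda r_J^2},\qquad M_2\ge\frac4{\tau_*}.$$
We claim that $T|_E$ is firmly quasinonexpansive in this norm if $M_2$ is large enough. We must show that
$$\Xi:=(Ax\mid x-p)-|Ax|^2\ge0\qquad\text{for }p=(0,s,0),\ |s|\le2.$$
The coordinate $\zeta$ contributes at least $\frac12M_2\tau_*\|\zeta\|^2$ to $\Xi$. There are two cases.

*Case 1: $\|\zeta\|\le r_J$ or $\|y\|\ge4$.* Here $q_{J'}(x)=0$ for $J'\ne J$. Moreover, $\psi(x)+q_J(x)\ge r_J^2/4$. Indeed, if $\|y\|\ge4$, then $\psi(x)=1$. Otherwise, (14) shows that either $q_J(x)\ge r_J/2$ or $x$ is at distance at least $r_J/2$ from all the segments.

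Put $\mu=\lambda(\psi+q_J)$, so that $\lambda r_J^2/4\le\mu\le1/2$, and put $R^2=\|\xi\|^2+\|\zeta\|^2$. The $t$-component of $Ax$ is $\lambda\psi t$, and its $\xi$-component is $\mu\xi$. The choice of $M_1$ and $M_2$ gives
$$\Xi\ge\lambda\psi|t|\big((1-\lambda\psi)|t|-2\big)+2R^2.\tag{15}$$
We use $\operatorname{dist}(x,\Sigma_J)^2=R^2+(|t|-2)_+^2$, where the distance is taken in the original norm.

- If $|t|\ge4$, the first term in (15) is nonnegative.
- If $R+2<|t|<4$, then $\psi\le\sqrt2(|t|-2)$. Hence $\lambda\psi|t|\le|t|-2$, and the first term is again nonnegative.
- If $|t|<4$ and $|t|\le R+2$, then $\psi\le2R^2$. The first term is at least $-16\lambda R^2\ge-2R^2$.

Thus $\Xi\ge0$ in Case 1.

*Case 2: $\|\zeta\|>r_J$ and $\|y\|<4$.* The contributions of $t$ and $\xi$ to $\Xi$ are bounded below by a constant independent of $x$, $s$ and $M_2$. The contribution of $\zeta$ is at least $\frac12M_2\tau_*r_J^2$. Hence $\Xi\ge0$ once $M_2$ is large enough. The claim is proved.

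*Step 3: choice of $\tau$.* The mapping $T|_E$ is Lipschitzian in the new norm, since $E$ is finite-dimensional. In that norm, the point of $\Sigma_J$ nearest to $u$ is $(\bar z_J,P_Jf_0)$. The recursion (4) commutes with translations and does not involve the norm. By (P), the iterates for the stopped mapping therefore converge along $\mathcal N$ to this point.

In the original norm, its distance from $u$ is at most $\theta/\sqrt3+\theta<2\theta$. Hence there is $n_J\in\mathcal N$ with $n_J\ge J$ and $\|x_{n_J}-u\|<2\theta$.

Start with $\tau_1=\lambda$. Given $\tau_1,\dots,\tau_{J-1}$, choose $n_J$ as above. By Lemma 4(iii), we can then choose $0<\tau_J\le\tau_{J-1}$ so small that $\|x_{n_J}-u\|<3\theta$ for every nonnegative nonincreasing continuation of $\tau_1,\dots,\tau_J$. The resulting positive sequence satisfies (c), because $3\theta=\varepsilon$ and $\|u\|\ge1$. □

**Corollary 12.** *Let $\mathcal H$ be infinite-dimensional. There is no affine scheme whose outputs converge weakly to $P_{F(T)}u$ for every Lipschitzian firmly quasinonexpansive $T:\mathcal H\to\mathcal H$ and every $u\in\mathcal H$.*

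*Proof.* Embed a finite-dimensional Hilbert space $E$ in $\mathcal H$. If $T:E\to E$ is Lipschitzian and firmly quasinonexpansive, then so is $TP_E$, with the same fixed points. A scheme as in the statement would therefore satisfy (P). Theorem 11 gives a contradiction. □

**Remark 13.** By Wittmann's theorem [4], one convex scheme converges strongly for all $1$-Lipschitzian mappings with a fixed point. By Theorem 10, no convex scheme converges even weakly to a fixed point for all $L$-Lipschitzian demicontractions when $L>1$ and $\dim\mathcal H=\infty$. This remains true if the coefficients may depend on $L$ and $\kappa$.

**Remark 14.** Theorem 10 extends to random convex coefficients, provided that their law and the set $\mathcal N$ are fixed in advance. Replace $\nu_n$ in Lemma 9 by its expectation, and take expectations in (10) and (12). By bounded convergence, $\mathbb Eh^n$ is continuous in $\tau$. The same induction then gives a deterministic $T$ satisfying (a) and (b), with $\mathbb E\|x_n-u\|\le\varepsilon\|u\|$ for infinitely many $n\in\mathcal N$.

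## 4. Examples

In this section, $\mathcal H$ is infinite-dimensional and $0<\varepsilon<1$.

**Example 1.** Fix any control sequences allowed in [9, Theorem 12]. The conclusion of that theorem fails if the hypothesis $L_i\le1$ is replaced by $L_i\le1+\varepsilon$.

*Solution.* Take the constraint set to be $\mathcal H$, all variational inequality operators to be zero, and all demicontractions to be one mapping $T$. Start at the anchor $u$. The algorithm becomes (3), and $K_n$ is formed from $T$ by compositions and prescribed convex combinations. It is therefore a convex scheme. Theorem 10 supplies $T$ and $u$ for which the common solution set is $\{0\}$ but the iterates do not converge weakly to $0$.

**Example 2.** Prescribe $0\le\alpha_n\le\alpha<1$ and $0\le\lambda_n\le1$. The inertial Mann iteration
$$x_{-1}=x_0=u,\qquad y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n+\lambda_n(Ty_n-y_n)$$
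has an $\varepsilon$-counterexample, although it involves negative coefficients.

*Solution.* Put $a=(1-\alpha)/2$, and choose $b\ge1$ with $\alpha(1+b)\le(1-a)b$. Write
$$T=I+\frac a{1+b}(S-I),\qquad w_n=x_n+b(x_n-x_{n-1}).$$
Then $y_n\in[x_n,w_n]$ and $x_{n+1}\in[y_n,Sy_n]$, with prescribed weights. Direct substitution gives
$$w_{n+1}=a\big(y_n+\lambda_n(Sy_n-y_n)\big)+(1-a)\big(x_n+s_n(x_n-x_{n-1})\big),\qquad s_n=\frac{\alpha_n(1+b-a)}{1-a}\in[0,b].$$
The last bracket lies in $[x_n,w_n]$. So the three sequences form a convex scheme for $S$, with outputs $x_n$. Choose $S$ and $u$ by Theorem 10. The mapping $T$ is a convex combination of $I$ and $S$, and it inherits (a) and (b).

**Example 3.** The mapping in Theorem 10 must depend on the scheme. Let $T_1,T_2,\dots$ be continuous quasinonexpansive mappings with $F(T_i)=\{0\}$, and let $u_i\in\mathcal H$. Then the outputs of a single convex scheme converge strongly to $0$ for every pair $(T_i,u_i)$.

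*Solution.* Apply finite convex schemes to $T_1\times\dots\times T_m$ on $\mathcal H^m$, starting from $(u_1,\dots,u_m)$. Their last terms form a convex set that is invariant under this mapping. Its closure is also invariant. The mapping does not increase norms, so it fixes the unique point of least norm in this closure. That point is therefore $0$.

Hence some finite scheme has a last term of norm less than $1/m$. Concatenate these schemes for $m=1,2,\dots$, restarting each from the initial point, and take their last terms as the outputs.

## 5. Conclusion

In an infinite-dimensional Hilbert space, convex iterations with prescribed coefficients can find fixed points of all $L$-Lipschitzian demicontractions exactly when $L\le1$. For $L>1$, a convergence theorem for such an iteration needs a further assumption on the mapping, such as demiclosedness. Adaptive methods such as [10] need no such assumption. Allowing prescribed coefficients of either sign still does not give convergence to the nearest fixed point for all Lipschitzian demicontractions.

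One case is not settled here. We do not know whether an affine scheme with negative coefficients can converge, for all Lipschitzian demicontractions, to some fixed point that need not be the nearest one.
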